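# Agreement without a Common Cause: An Exponential Quantum Advantage and a Three-Group Criterion for Groups-Decomposition Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variables that share much information are expected to share a cause. In classical causal structures, a fixed number $n\geq4$ of groups of variables with no ancestor common to all of them can agree on an $\ell$-bit string, uniformly distributed for each group, only with probability exponentially small in $\ell$. We determine when this remains true with quantum hidden variables. We specify which sets of groups may have a common ancestor and allow every causal structure and finite dimension consistent with that specification. If some three groups may not have a common ancestor, a known inequality bounds the agreement probability by $2^{-\ell/2}$. In every other case we construct models with agreement probability $\Omega(\ell^{-C})$, where $C$ depends only on $n$, and $C=5$ for four groups. These models use exponentially many systems, but no node is an ancestor of more than three groups. The same criterion governs groups-decomposition inequalities. When every three groups may share an ancestor, the only valid linear inequalities among entropies of a target conditioned on the groups are those that hold for all distributions. A chi-squared version of the unconditional groups-decomposition inequality keeps its classical coefficients in all quantum models. Whether the agreement probability must tend to zero at all remains open.

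**Keywords:** causal structures; hidden variables; common ancestors; entropic inequalities; Finner inequality; quantum networks; common randomness

**MSC:** 62D20; 81P45; 94A17

## 1. Introduction

A causal hypothesis with hidden variables is tested through the constraints it places on observed distributions [1]. When every pair of observations is confounded, conditional independencies are of little help and inequalities become the main tool. Steudel and Ay [2] bounded the information that several groups of variables can each hold about a target, in terms of how many groups share an ancestor. Strong redundancy therefore reveals a cause common to many groups. Chicharro and Nguyen [3] extended these *groups-decomposition inequalities* to conditioning sets, hidden group members and unique information, with further developments in [4]. They left open whether the framework applies to quantum causal structures.

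There is an operational version of this question. Suppose that each group outputs a uniformly random $\ell$-bit string, and that the groups try to output the same one. This task has been studied for noisy classical sources [5]. If no node is an ancestor of all groups, Finner's inequality [6] makes the classical success probability exponentially small. The question is whether a high success probability still indicates a common cause when the hidden variables may be quantum.

Previous results point towards a positive answer. Entropic bounds for pairwise common causes remain valid in quantum models [7,8]. Renou et al. [9] proved Finner's inequality for quantum networks with bipartite sources. Centeno et al. [10,11] showed that perfect agreement on a random bit requires a common cause in every quantum causal structure, and gave noise-tolerant versions of this statement. These results leave undetermined how agreement decays with $\ell$ once three groups can share an ancestor.

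We show that the behavior changes at exactly this point. Throughout, the number of groups is fixed, and we range over all finite-dimensional models with a prescribed pattern of common ancestors. First, we prove a dichotomy for agreement. The optimal probability is at least inverse polynomial in $\ell$ if every three groups may share an ancestor, and exponentially small otherwise. Second, under the same three-group condition, we reproduce the target entropies of $t$ copies of an arbitrary distribution up to an error $O(\log t)$. No linear inequality among these entropies can then certify an ancestor of four or more groups. Third, we show that a quadratic version of the unconditional inequality is valid in every quantum model.

The constructions only need independent entangled sources, one round of measurements, and classical processing. They rely on the feature that gives the inequalities their name: the groups may overlap, so that one measurement outcome is available to two groups.

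Section 2 collects the definitions and known inequalities. Sections 3.1 and 3.2 construct the basic quantum models, and Sections 3.3–3.5 derive the three results above. Section 4 discusses their scope. The longer proofs are in Appendices A and B.

## 2. Previous Work on Causal Models and Common-Ancestor Inequalities

Here we fix the models under study and recall the bounds that serve as our reference. Logarithms are in base 2, except for $\ln$. Constants may depend on the number of groups $n$.

### 2.1. Causal Models and Ancestral Patterns

We use *quantum causal models* on finite directed acyclic graphs (DAGs) as defined in [7]. Every edge leaving a hidden node carries a finite-dimensional quantum system. A hidden node applies a channel from its incoming to its outgoing systems, and a hidden root prepares a state. An observed node measures its incoming systems and passes the outcome, taken from a finite set, to its children. Channels and measurements may depend on the values of observed parents. In a *classical model*, every node is a function of its parents and of an independent noise variable.

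Let $\mathbf A_1,\ldots,\mathbf A_n$ be possibly overlapping groups of observed nodes. We write $\mathbf A_J$ for the union of the groups indexed by $J\subseteq[n]$. The set $an(\mathbf A_i)$ contains $\mathbf A_i$ and its ancestors.

An *ancestral pattern* $\Delta$ is a family of subsets of $[n]$ that contains all singletons and is closed under taking subsets. A model *respects* $\Delta$ if $\bigcap_{i\in J}an(\mathbf A_i)\neq\varnothing$ only for $J\in\Delta$. A *packing* of $\Delta$ is a vector $w\geq0$ such that $\sum_{i\in J}w_i\leq1$ for all $J\in\Delta$.

### 2.2. Inequalities for Classical Models

**Theorem 1.** *(Finner's inequality [6]): Consider a classical model that respects $\Delta$, and a packing $w$ of $\Delta$. All non-negative functions $f_i$ satisfy*

$$
\mathbb E\prod_{i}f_i(\mathbf A_i)^{w_i}\leq\prod_i\big(\mathbb E f_i(\mathbf A_i)\big)^{w_i},\tag{1}
$$

*where factors with $w_i=0$ are omitted.*

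This is the inequality of [6] applied to the noise variables, since $\mathbf A_i$ depends only on the noises of $an(\mathbf A_i)$. Its entropic form follows from a standard duality [12].

**Lemma 1.** *(From Finner's inequality to a groups-decomposition): If Equation (1) holds for all $f_i\geq 0$, then every finite target $Y$ jointly distributed with the groups satisfies*

$$
\sum_i w_i\,I(Y;\mathbf A_i)\leq H(Y).\tag{2}
$$

**Proof.** Fix a value $y$ and take $f_i(a_i)=P(a_i|y)/P(a_i)$, which has mean one. Jensen's inequality and Equation (1) give

$$
\sum_a P(a|y)\log\frac{P(a)\prod_i f_i(a_i)^{w_i}}{P(a|y)}\leq\log\mathbb E\prod_i f_i^{w_i}\leq0 .
$$

Averaging over $y$ yields $\sum_iw_iI(Y;\mathbf A_i)\leq I(Y;\mathbf A_{[n]})\leq H(Y)$. □

Let $d_i$ be the largest size of a member of $\Delta$ containing $i$. Then $w_i=1/d_i$ is a packing, and Equation (2) is the testable form of the inequality of [2]. It is also the case of Theorem 2 in [3] without conditioning variables.

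### 2.3. Inequalities for Quantum Models with Pairwise Ancestors

Theorem 2 of [9] concerns parties that each measure their shares of independent bipartite quantum states. It states that their outputs satisfy Equation (1) for all weights in $[0,1]$ such that $w_i+w_j\leq1$ whenever $i$ and $j$ share a source. We need the following direct consequence.

**Lemma 2.** *(Packings that involve only pairwise ancestors): Let $w$ be a packing of $\Delta$ whose support contains no three-element member of $\Delta$. Then Equations (1) and (2) hold in every quantum model that respects $\Delta$.*

**Proof.** For a node $v$, let $J(v)=\{i:w_i>0,\ v\in an(\mathbf A_i)\}$. This set has at most two elements and can only shrink along an edge. Discard the nodes with $J(v)=\varnothing$.

The nodes with $J(v)=\{i,j\}$ have all their parents among themselves. Together they act as an independent bipartite source for $i$ and $j$, which also sends both parties copies of its observed outcomes. The nodes with $J(v)=\{i\}$ act as a measurement by party $i$, whose output is $\mathbf A_i$. The theorem of [9] and Lemma 1 now apply. □

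## 3. Results

Both main constructions start from a rare event, namely that all observed bits equal 1. We write $q$ for its probability, and $p_j$ for the probability that all bits in $\mathbf A_j$ equal 1. If no node is an ancestor of more than three groups, classical models obey $q^3\leq\prod_jp_j$. We build quantum models in which $q$ and all the $p_j$ are exponentially small and equal up to polynomial factors.

### 3.1. A Rare Event Shared by Four Groups

Consider four hidden roots $U_1,\ldots,U_4$ and five observed bits $X_{13},X_{14},X_{23},X_{24},X_{34}$, where $X_{rs}$ has parents $U_r$ and $U_s$. Let $\mathbf A_s$ consist of the bits that are not children of $U_s$. No node is an ancestor of all four groups.

**Proposition 1.** *(Four groups with five binary measurements): For every integer $m\geq2$ and $0<\delta<1$, this DAG has a quantum model with*

$$
\begin{aligned}
q&=\frac{\delta^{2m}}{m^4(2m-1)\,\eta_1\eta_2\eta_3\eta_4},&
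p_1=p_2&=\frac{\delta^{2m}}{m^2(2m-1)\,\eta_1\eta_3\eta_4},\\
p_3&=\frac{m\delta^{2m-2}+(m-1)\delta^{2m}}{m^2\,\eta_1\eta_2\eta_4},&
p_4&=\frac{(2m-1)\delta^{2m}}{m^2\,\eta_1\eta_2\eta_3},
\end{aligned}\tag{3}
$$

*where $\eta_1=\eta_2=\sum_{i=0}^{m-1}\delta^{2i}$, $\eta_3=m\delta^2+m-1$ and $\eta_4=2m-1$.*

**Proof.** Let $i,j$ range over $\{0,\ldots,m-1\}$, and let $\mathcal T$ be the set of the $2m-1$ pairs with $i+j\in\{m-1,m\}$. Set $M_{ij}=\delta$ if $i+j=m-1$, $M_{ij}=-1$ if $i+j=m$, and $M_{ij}=0$ otherwise. The sources prepare normalized versions of

$$
\begin{aligned}
|\Psi_1\rangle&=\sum_i\delta^i|i\rangle_{13}|i\rangle_{14},&
|\Psi_3\rangle&=\sum_{(i,j)\in\mathcal T}M_{ij}|i\rangle_{13}|j\rangle_{23}|ij\rangle_{34},\\
|\Psi_2\rangle&=\sum_j\delta^j|j\rangle_{23}|j\rangle_{24},&
|\Psi_4\rangle&=\sum_{(i,j)\in\mathcal T}|i\rangle_{14}|j\rangle_{24}|ij\rangle_{34}.
\end{aligned}
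$$

Subscripts name the receiving node, and the squared norms are $\eta_1,\ldots,\eta_4$. Each node outputs 1 when it finds its two systems in the state $D^{-1/2}\sum_k|k\rangle|k\rangle$. Here $D=2m-1$ for $X_{34}$ and $D=m$ for the other nodes. Up to the factor $D^{-1/2}$, this projection identifies the two incoming labels and sums over them.

The essential cancellation is

$$
\sum_i\delta^iM_{ij}=\delta^m\,\mathbb 1[j=0].\tag{4}
$$

After the projections of $\mathbf A_2=\{X_{13},X_{14},X_{34}\}$, its three sources leave the vector $\sum_j(\sum_i\delta^iM_{ij})|j\rangle|j\rangle$. By Equation (4), its squared norm is $\delta^{2m}$. The group $\mathbf A_1$ is symmetric.

The projections of $\mathbf A_3$ and of $\mathbf A_4$ leave vectors with coefficients $\delta^{i+j}$ and $\delta^{i+j}M_{ij}$, respectively, in an orthonormal family indexed by $\mathcal T$. All five projections together leave the scalar $\sum_{ij}\delta^{i+j}M_{ij}=\delta^m$. Restoring the normalizations gives Equation (3). □

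For $m=2$ the systems are qubits and qutrits, and

$$
\frac{q^3}{p_1p_2p_3p_4}=\frac1{144\,(2\delta^2+\delta^4)}.
$$

The classical bound is violated at $\delta=1/20$, and by an unbounded factor as $\delta\to0$. If we instead fix $\delta=1/2$ and increase $m$, then

$$
q=\Theta(m^{-7}4^{-m}),\qquad \max_jp_j=\Theta(m^{-2}4^{-m}).\tag{5}
$$

Equation (4) explains the effect. Each term of the total amplitude divides the small factor $\delta^m$ among the sources. For the group that does not descend from $U_2$, all terms in which $U_2$ contributes to this factor cancel. The same happens for $U_1$. The rarity of the event thus cannot be attributed to the sources in one way that is valid for all groups.

### 3.2. A Rare Event Shared by Any Number of Groups

We now keep the reach of each source at three groups and let their number be arbitrary. The DAG $G_n$ has a hidden root $U_\tau$ for every triple $\tau\subseteq[n]$ and an observed node $X_e$ for every pair $e\subseteq[n]$. There is an edge $U_\tau\to X_e$ whenever $e\subset\tau$. The groups are $\mathbf A_j=\{X_e:j\in e\}$. Hence $U_\tau$ is an ancestor of exactly the three groups in $\tau$.

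**Proposition 2.** *(Any number of groups with tripartite sources): For every $n\geq4$ there is a constant $C_0$ such that, for every $m\geq2$, $G_n$ has a quantum model with binary outcomes and*

$$
q\geq m^{-C_0}4^{-m},\qquad p_j\leq m^{C_0}4^{-m}\quad\text{for all }j.\tag{6}
$$

**Proof.** See Appendix A. □

The proof divides an amplitude $2^{-m}$ among the pairs, as $\prod_e2^{-c_e}$ with $\sum_ec_e=m$. Polynomial interpolation supplies signs such that, for each group $j$, the terms cancel unless the pairs containing $j$ carry all but a bounded part of $m$. These signs depend on all pairs at once, so they are computed from constraints that each concern only two groups. The source $U_{\{j,u,v\}}$ guarantees to group $j$ that the constraint between $u$ and $v$ holds. This is where triples are needed.

### 3.3. Agreement on a Uniformly Random String

Let $\alpha_Q(\Delta,\ell)$ be the supremum of $P(K_1=\cdots=K_n)$ over quantum models that respect $\Delta$, where each $K_i$ is a function of $\mathbf A_i$ and is uniform on $\{0,1\}^\ell$. Define $\alpha_C(\Delta,\ell)$ in the same way for classical models.

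**Theorem 2.** *(Three-group criterion for agreement): Let $\Delta$ be an ancestral pattern on $n\geq4$ groups, with $[n]\notin\Delta$.*

*(i) Classical models satisfy $\alpha_C(\Delta,\ell)\leq2^{-\ell/(n-1)}$.*

*(ii) If some triple is not in $\Delta$, then $\alpha_Q(\Delta,\ell)\leq2^{-\ell/2}$.*

*(iii) If every triple is in $\Delta$, then $\alpha_Q(\Delta,\ell)=\Omega(\ell^{-C})$ as $\ell\to\infty$, for a constant $C$ depending only on $n$. For $n=4$ one can take $C=5$.*

**Proof.** For (i), use Theorem 1 with $w_i=1/(n-1)$ and $f_i=\mathbb 1[K_i=x]$. Each string $x$ is the common output with probability at most $2^{-\ell n/(n-1)}$. Summing over $x$ gives the bound. For (ii), argue in the same way with Lemma 2, giving weight $1/2$ to the three groups of the missing triple and weight zero to the others.

For (iii), Equations (5) and (6) both provide numbers $\bar p_m=a\,m^b4^{-m}$ such that

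$$
p_j\leq\bar p_m,\qquad q=\Omega(m^{-C}\bar p_m).
$$

Here $C=5$ in the first case and $C=2C_0$ in the second. Put $N=2^\ell$ and take the least $m\geq2$ with $N\bar p_m\leq1/(2n)$. Then $m=\Theta(\ell)$. Moreover $N\bar p_m=\Omega(1)$, because $\bar p_m/\bar p_{m-1}$ is bounded away from zero.

Run $N$ independent copies of the model on the same DAG, indexed by $x\in\{0,1\}^\ell$. Let the *list* $\mathcal L_j$ be the set of indices for which all bits of group $j$ equal 1. Add to each group a new child node $K_j$ of its members. It outputs a uniform element of $\mathcal L_j$, or a uniform string if the list is empty. No node is an ancestor of more than three groups, so the model respects $\Delta$. Each $K_j$ is exactly uniform, since the construction is invariant under permutations of the indices.

The groups agree if one index belongs to every list and no other index belongs to any list. These events are disjoint for different indices, so

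$$
P(K_1=\cdots=K_n)\geq Nq\Big(1-\sum_jp_j\Big)^{N-1}\geq\frac{Nq}{2}=\Omega(\ell^{-C}).\qquad\square
$$

Parts (i) and (ii) are consequences of known inequalities, and part (iii) is the new statement. For four groups without a common ancestor, it contrasts the classical bound $2^{-\ell/3}$ with a quantum probability $\Omega(\ell^{-5})$.

### 3.4. Inequalities Involving Information about a Target

Equation (2) is a linear inequality among the entropies $H(Y|\mathbf A_J)$, with $J=\varnothing$ allowed. So is any linear inequality among these entropies and terms $I(Y;\mathbf A_J|\mathbf A_{J'})$. We can treat all such inequalities together.

**Theorem 3.** *(Three-group criterion for target inequalities): Let $n\geq4$ and suppose that $\Delta$ contains every triple. Let $(Y',B_1,\ldots,B_n)$ have any distribution on finite alphabets. For all large $t$, there is a quantum model that respects $\Delta$ and has an observed target $Y$ with*

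$$
H(Y|\mathbf A_J)=t\,H(Y'|B_J)+O(\log t)\qquad\text{for every }J\subseteq[n].\tag{7}
$$

*The implied constant depends only on $n$ and on the alphabets.*

*Consequently, an inequality $\sum_Jc_JH(Y|\mathbf A_J)\geq0$ holds in all quantum models respecting $\Delta$ only if it holds for all finite distributions. This consequence fails for every pattern that omits a triple.*

**Proof.** Equation (7) is proved in Appendix B. Inserting it in a valid inequality, dividing by $t$ and letting $t\to\infty$ gives the consequence. If a triple $J$ is not in $\Delta$, Lemma 2 gives $\sum_{i\in J}I(Y;\mathbf A_i)\leq2H(Y)$. This is false when all variables equal one random bit. □

For example, take $Y'=B_1=\cdots=B_n$ to be a fair bit. Classically, Equation (2) implies that groups with no ancestor common to all of them must miss the entire entropy of the target in total:

$$
\sum_iH(Y|\mathbf A_i)\geq H(Y).
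$$

In the quantum models of Theorem 3, the left-hand side is $O(\log H(Y))$.

We next turn to the coefficients of Equation (2). Call $w\geq0$ *quantum-valid* for $\Delta$ if Equation (2) holds for every observed target in every quantum model respecting $\Delta$. Let $\widehat\Delta$ consist of the sets whose subsets of size at most three all belong to $\Delta$.

**Corollary 1.** *(Coefficients of quantum groups-decomposition inequalities): For every ancestral pattern $\Delta$, the following hold.*

*(i) Every quantum-valid vector is a packing of $\widehat\Delta$.*

*(ii) Every convex combination of packings of $\Delta$ with entries in $\{0,\frac12,1\}$ is quantum-valid. Hence (i) is an exact characterization when all vertices of the packing polytope of $\widehat\Delta$ have such entries.*

*(iii) If $\Delta$ consists of all sets of size at most $k\leq n$, the supremum of $\sum_iI(Y;\mathbf A_i)/H(Y)$ over quantum models respecting $\Delta$, with $H(Y)>0$, is $k$ for $k\leq2$ and $n$ for $k\geq3$.*

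**Proof.** Let $J\in\widehat\Delta$, and make the groups outside $J$ isolated constants. We can obtain $I(Y;\mathbf A_i)/H(Y)\to1$ for all $i\in J$. If $|J|\leq3$, use a shared classical bit. Otherwise apply Theorem 3 to the groups in $J$. This proves (i) and the lower bounds in (iii).

A packing with entries in $\{0,\frac12,1\}$ satisfies the hypothesis of Lemma 2, and validity is preserved by convex combinations. This proves (ii) and the upper bounds in (iii) for $k\leq2$. The upper bound $n$ follows from $I(Y;\mathbf A_i)\leq H(Y)$. □

### 3.5. A Groups-Decomposition Inequality Valid in All Quantum Models

Large common ancestors can still be inferred with a different measure of information. Define

$$
\chi^2(Y;\mathbf A)=\sum_{y,a}\frac{P(y,a)^2}{P(y)P(a)}-1.
$$

The next result adapts the Efron–Stein decomposition [13]. It is closely related to the covariance tests for quantum networks in [14].

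**Proposition 3.** *(Quadratic groups-decomposition): Consider a quantum model that respects $\Delta$, and a packing $w$ of $\Delta$. For all real functions $h_i$ and every finite target $Y$,*

$$
\operatorname{Var}\Big(\sum_iw_ih_i(\mathbf A_i)\Big)\leq\sum_iw_i\operatorname{Var}h_i(\mathbf A_i),\tag{8}
$$

$$
\sum_iw_i\,\chi^2(Y;\mathbf A_i)\leq\chi^2(Y;\mathbf A_{[n]}).\tag{9}
$$

*If all members of $\Delta$ have size at most $k$, then $\alpha_Q(\Delta,\ell)\leq k/n+2^{-\ell}$.*

**Proof.** See Appendix B. □

## 4. Discussion

We have found that triples of groups decide whether the exponential form of the common cause principle survives in quantum theory. A triple without a common ancestor enforces exponentially small agreement and a nontrivial inequality for every target. If all triples may have common ancestors, both conclusions fail. This is consistent with [10,11], since agreement remains far from perfect.

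For the framework of [3], the consequences are as follows. Its Proposition 1 uses only independencies between observed variables, which d-separation also guarantees in quantum models [7]. It therefore remains valid. Its Theorem 2 gives the coefficients $1/3$ in $G_n$. So does its Proposition 3, when each group is augmented with its hidden parents. The resulting testable inequality is violated by a factor approaching $n/3$. Propositions 4–6 of [3], including those with unique information, contain this case and hence do not extend to general quantum models.

The DAG used for Theorem 3 does not depend on $t$. As a by-product, the entropy vector of its observed variables distinguishes quantum from classical models, a possibility asked about in [15]. Our examples do not contradict the conjecture of [9] on general networks, which concerns separate parties rather than overlapping groups.

The three-group condition has a counterpart in cryptography. Perfectly secure computation against an active adversary is possible exactly when no three corruptible sets cover all players [16]. Here, the nodes that are not ancestors of a given group play the role of a corruptible set. This analogy guided the construction in Appendix A.

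Several questions are not settled. When all triples are allowed but $[n]\notin\Delta$, we only know that $\alpha_Q$ lies between an inverse polynomial and the bound of Proposition 3. Corollary 1 does not determine the valid coefficients for every pattern. The criterion concerns patterns, and a particular DAG that respects a pattern may obey additional constraints. Finally, the exponent $C$ grows rapidly with $n$ and the agreement protocol uses $2^\ell$ copies, so we make no claim of efficiency.

## Appendix A. Proof of Proposition 2

Let $\mathcal E$ be the set of pairs in $[n]$. We first construct signed weights (Lemma A1) and show how to compute signs from pairwise constraints (Lemma A2). We then combine them into pairwise amplitudes (Lemma A3), which define the quantum model.

**Lemma A1.** *(Signed weights that cancel outside each group): There is a finitely supported function $\pi:\mathbb Z^{\mathcal E}\to\mathbb Z$ with the following properties.*

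*(i) If $\pi(\nu)\neq0$, then $\sum_e\nu_e=1$.*

*(ii) $\sum_\nu\pi(\nu)=1$.*

*(iii) Fix $j$ and the entries $(\nu_e)_{e\not\ni j}$. If one of these entries is positive, the sum of $\pi(\nu)$ over the remaining entries is zero.*

**Proof.** Take indeterminates $t$ and $(x_e)_{e\in\mathcal E}$. For $k=1,\ldots,n-1$, define

$$
M_k(t)=\prod_{l>k}(t-x_{kl})^{(n-k-1)!}.
$$

This polynomial is monic of degree $(n-k)!$ in $t$. Put

$$
R_1(t)=\frac{1-M_1(t)/M_1(0)}{t},
$$

and for $k\geq2$ let $R_k$ be the remainder of $R_{k-1}$ on division by $M_k$. Since $M_1(0)$ is a monomial up to sign, these are polynomials in $t$ whose coefficients are integer Laurent polynomials in $x$. Note that $tR_1\equiv1\pmod{M_1}$.

As $M_{n-1}$ has degree one, the last remainder does not depend on $t$. Define $\pi$ by

$$
R_{n-1}=\sum_\nu\pi(\nu)\prod_ex_e^{-\nu_e}.
$$

Every $R_k$ is homogeneous of degree $-1$ in $(t,x)$, which gives (i).

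Now fix $j$ and substitute $x_e=1$ for all $e\ni j$. This substitution commutes with division by monic polynomials. Let $k=\min(j,n-1)$ and $d=(n-k)!$. Then $M_k$ becomes $(t-1)^d$. For $i<k$, the polynomial $M_i$ contains the factor $(t-1)^{(n-i-1)!}$ and is therefore divisible by $M_k$. It follows that $tR_k\equiv1\pmod{(t-1)^d}$. The inverse of $t$ of degree less than $d$ is unique, so

$$
R_k=\sum_{i=0}^{d-1}(1-t)^i.
$$

The remaining divisions introduce no negative powers of any $x_e$, which proves (iii). For $j=n$ we obtain $R_{n-1}=1$ after the substitution, which proves (ii). □

The next lemma uses the distributed multiplication of bits with Popescu–Rohrlich boxes, due to van Dam [17] and, for several parties, Barrett and Pironio [18]. We use only the algebraic relations of these boxes, and do not assume them as a physical resource.

**Lemma A2.** *(A global sign from pairwise constraints): Let $f(\beta_1,\ldots,\beta_n)\in\{0,1\}$ be a function of variables with finite ranges. There are variables $\gamma_u$ with finite ranges, signs $\sigma_u(\beta_u,\gamma_u)\in\{\pm1\}$, and a constraint on $(\beta_u,\gamma_u,\beta_v,\gamma_v)$ for each pair $\{u,v\}$, with the following properties.*

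*(i) For every $j$, $\beta$ and $(\gamma_u)_{u\neq j}$, exactly one $\gamma_j$ satisfies all constraints of the pairs containing $j$.*

*(ii) If all constraints hold, then $\prod_u\sigma_u=(-1)^{f(\beta)}$.*

*(iii) The number of $\gamma$ satisfying all constraints is positive and independent of $\beta$.*

**Proof.** We compute modulo 2. Suppose first that $f=b_1\cdots b_n$, where the bit $b_u$ depends only on $\beta_u$. Let $\gamma_u=(\gamma_{uv})_{v\neq u}$ be bits, and define

$$
s_1^{(1)}=b_1,\qquad s_u^{(u)}=\sum_{i<u}\gamma_{ui}\ \ (u\geq2),\qquad s_u^{(k)}=\gamma_{uk}\ \ (k>u).
$$

Each $s_u^{(k)}$ depends only on $(\beta_u,\gamma_u)$. For $u<k$, impose

$$
\gamma_{uk}+\gamma_{ku}=s_u^{(k-1)}b_k.\tag{A1}
$$

Summing over $u<k$ gives $\sum_{u\leq k}s_u^{(k)}=b_k\sum_{u<k}s_u^{(k-1)}$. By induction $\sum_us_u^{(n)}=f$, so (ii) holds with $\sigma_u=(-1)^{s_u^{(n)}}$.

For (i), Equation (A1) first determines $\gamma_{ji}$ for $i<j$. It then determines $\gamma_{jk}$ for $k>j$, in increasing order of $k$. For (iii), choose the bits $\gamma_{uk}$ with $u<k$ freely. The bits $\gamma_{ku}$ are then determined in increasing order of $k$.

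A general $f$ is the sum of the products $\prod_u\mathbb 1[\beta_u=\beta_u^*]$ over all $\beta^*$ with $f(\beta^*)=1$. Use separate bits for each product, impose all their constraints, and multiply the signs. □

We write $z_{-j}=(z_u)_{u\neq j}$ and $z_e=(z_u)_{u\in e}$.

**Lemma A3.** *(Pairwise amplitudes): For every $m\geq2$, there are sets $\mathcal Z_1,\ldots,\mathcal Z_n$ of size $m^{O(1)}$ and real functions $W_e(z_e)$, bounded independently of $m$, with the following properties.*

*(i) $\sum_z\prod_eW_e(z_e)\geq2^{-m}$.*

*(ii) For every $j$ and every $z_{-j}$ such that $W_e(z_e)\neq0$ for all $e\not\ni j$,*

$$
\Big|\sum_{z_j}\prod_{e\ni j}W_e(z_e)\Big|\leq m^{O(1)}2^{-m}.
$$

**Proof.** Take $\pi$ from Lemma A1. Let $K$ be the largest $|\nu_e|$ on its support, let $D=\max|\pi|$, and put $Q=|\mathcal E|m+1$. An element of $\mathcal Z_u$ is a tuple $z_u=(\phi_u,\psi_u,\chi_u,\gamma_u)$. Its first three components are:

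- $\phi_u=(\phi_{uv})_{v\neq u}\in\mathbb Z_Q^{n-1}$, restricted by $\sum_v\phi_{uv}=m\,\mathbb 1[u=1]$;
- $\psi_u=(\psi_{uv})_{v\neq u}\in\mathbb Z_{2K+1}^{n-1}$;
- $\chi_u\in\mathbb Z_{2D}$.

For $e=\{u,v\}$, let $c_e\in\{0,\ldots,Q-1\}$ represent $\phi_{uv}+\phi_{vu}$, and let $\nu_e\in\{-K,\ldots,K\}$ represent $\psi_{uv}+\psi_{vu}$. Put $\chi=\sum_u\chi_u$. Since $|\pi|\leq D$, there is a Boolean function $F$ with

$$
\sum_{\chi\in\mathbb Z_{2D}}(-1)^{F(\nu,\chi)}=2\pi(\nu).\tag{A2}
$$

Apply Lemma A2 to $F$, regarded as a function of the variables $\beta_u=(\psi_u,\chi_u)$. This defines $\gamma_u$, the constraints and the signs, independently of $m$. In particular, $|\mathcal Z_u|=O(m^{n-2})$.

For an integer $s$, let $\kappa(s,c)$ be the coefficient of $x^c$ in $(1-x)^{-s}$. Define

$$
W_e=\mathbb 1[\text{the constraint of }e\text{ holds}]\;\mathbb 1[c_e\leq m]\;2^{-c_e}\kappa(\nu_e,c_e),
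$$

and multiply each sign $\sigma_u$ into $W_e$ for one chosen pair $e\ni u$. We have $|W_e|\leq2^K$, since $\sum_c2^{-c}|\kappa(s,c)|\leq2^{|s|}$.

The restrictions on $\phi$ give $\sum_ec_e\equiv m\pmod Q$. If all $c_e\leq m$, this sum is less than $Q$ and hence equals $m$.

*Proof of (i).* Every vector $c$ with $\sum_ec_e=m$ arises from the same positive number of choices of $\phi$. Indeed, we can split $c_e$ freely for $e\not\ni1$. The restriction at each $u\neq1$ then fixes $\phi_{u1}$, and $c_{1u}$ fixes $\phi_{1u}$. The restriction at $u=1$ follows automatically. The maps from $\psi$ to $\nu$ and from $(\chi_u)_u$ to $\chi$ also have fibers of constant positive size.

By Lemma A2(ii)–(iii) and Equation (A2), there is therefore a positive integer $N_0$ such that

$$
\sum_z\prod_eW_e=N_0\,2^{-m}\sum_\nu\pi(\nu)\sum_{\sum_ec_e=m}\ \prod_e\kappa(\nu_e,c_e)
\overset{(a)}{=}N_0\,2^{-m}\sum_\nu\pi(\nu)\,\kappa\Big(\sum_e\nu_e,m\Big)
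\overset{(b)}{=}N_0\,2^{-m}.
$$

Step (a) multiplies the generating functions $(1-x)^{-\nu_e}$. Step (b) uses Lemma A1(i)–(ii) and $\kappa(1,m)=1$.

*Proof of (ii).* The given $z_{-j}$ fixes $(\nu_e,c_e)$ for all $e\not\ni j$ and satisfies the constraints of these pairs. Let $r=m-\sum_{e\not\ni j}c_e$. If $r<0$, every term vanishes. Otherwise,

$$
\begin{aligned}
\sum_{z_j}\prod_{e\ni j}W_e
&\overset{(a)}{=}\pm2\sum_{(\nu_e)_{e\ni j}}\pi(\nu)\sum_{\sum_{e\ni j}c_e=r}\ \prod_{e\ni j}2^{-c_e}\kappa(\nu_e,c_e)\\
&\overset{(b)}{=}\pm2^{1-r}\,\kappa\Big(1-\sum_{e\not\ni j}\nu_e,\ r\Big)\sum_{(\nu_e)_{e\ni j}}\pi(\nu).
\end{aligned}\tag{A3}
$$

For step (a), Lemma A2(i) leaves one value of $\gamma_j$ for each $(\psi_j,\chi_j)$. All constraints then hold. By Lemma A2(ii), the signs attached to pairs containing $j$ multiply to $(-1)^{F(\nu,\chi)}$, up to a sign fixed by $z_{-j}$. The sum over $\chi_j$ gives $2\pi(\nu)$. Finally, $\psi_j$ parametrizes $(\nu_e)_{e\ni j}$ bijectively, and $\phi_j$ parametrizes bijectively the vectors $(c_e)_{e\ni j}$ with sum $r$ modulo $Q$. Step (b) multiplies generating functions and uses Lemma A1(i).

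By Lemma A1(iii), Equation (A3) vanishes unless $\nu_e\leq0$ for every $e\not\ni j$. For each such pair, $(1-x)^{-\nu_e}$ is then a polynomial of degree at most $K$. The assumption $W_e\neq0$ forces $c_e\leq K$, so $r\geq m-K|\mathcal E|$. The factor $\kappa$ in Equation (A3) is at most $(m+1)^{K|\mathcal E|}$, and the last sum is bounded independently of $m$. This proves (ii). □

**Proof of Proposition 2.** Choose for each pair $e$ a triple $\tau(e)\supset e$. For $e\subset\tau$, let $W_{e,\tau}=W_e$ if $\tau=\tau(e)$, and $W_{e,\tau}=\mathbb 1[W_e\neq0]$ otherwise. Then $\prod_{\tau\supset e}W_{e,\tau}=W_e$. Define

$$
T_\tau(z_\tau)=\prod_{e\subset\tau}W_{e,\tau}(z_e),\qquad
L=\max\Big\{1,\ \max_\tau\sum_{z_\tau}T_\tau(z_\tau)^2\Big\}\leq m^{O(1)}.
$$

Each system sent to $X_e$ has an orthonormal basis indexed by $\mathcal Z_e=\prod_{u\in e}\mathcal Z_u$ and one extra symbol $\bot$. The source $U_\tau$ prepares

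$$
L^{-1/2}\sum_{z_\tau}T_\tau(z_\tau)\bigotimes_{e\subset\tau}|z_e\rangle+\lambda_\tau|\bot\rangle^{\otimes3},
$$

where $\lambda_\tau\geq0$ normalizes the state. The node $X_e$ outputs 1 when it finds its $n-2$ systems in the state $|\mathcal Z_e|^{-1/2}\sum_{z_e}|z_e\rangle^{\otimes(n-2)}$.

Apply the projections of $\mathbf A_j$ to the sources $U_\tau$ with $j\in\tau$. All terms containing $\bot$ vanish. The node $X_{ju}$ forces all triples containing $\{j,u\}$ to use the same $(z_j,z_u)$. The triples containing $j$ are connected through these nodes, so the surviving terms correspond to single assignments $z=(z_1,\ldots,z_n)$.

The unmeasured systems of these sources are those sent to $X_{uv}$ with $u,v\neq j$. Their labels determine $z_{-j}$ and do not depend on $z_j$. Hence

$$
p_j=L^{-\binom{n-1}{2}}\prod_{e\ni j}|\mathcal Z_e|^{-1}\sum_{z_{-j}}\Big(\prod_{e\not\ni j}W_{e,e\cup\{j\}}\Big)^2\Big(\sum_{z_j}\prod_{e\ni j}W_e\Big)^2.
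$$

The first squared factor is bounded, and it vanishes unless $z_{-j}$ meets the hypothesis of Lemma A3(ii). There are $m^{O(1)}$ terms, so $p_j\leq m^{O(1)}4^{-m}$.

Applying all projections gives, in the same way,

$$
q=L^{-\binom n3}\prod_e|\mathcal Z_e|^{-1}\Big(\sum_z\prod_eW_e\Big)^2\geq m^{-O(1)}4^{-m},
$$

by Lemma A3(i). □

## Appendix B. Proofs of Theorem 3 and Proposition 3

**Proof of Equation (7).** Let $P$ be the given distribution and $\mathcal S$ its joint alphabet. Put $\ell=\lceil t(1+\log|\mathcal S|)\rceil$ and $N=2^\ell$. By rounding probabilities, choose a map $g:\{0,1\}^\ell\to\mathcal S^t$ that sends the uniform distribution to within total variation distance $2^{-t}$ of $P^{\otimes t}$.

Take the largest $m$ with $Nm^{-C_0}4^{-m}\geq\ln\ell$. For large $t$ we have $2\leq m\leq\ell$. Run $N$ copies of the model of Proposition 2 and form the lists $\mathcal L_j$ as in Theorem 2. Equation (6) and the maximality of $m$ give

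$$
\Pr\Big(\bigcap_j\mathcal L_j=\varnothing\Big)=(1-q)^N\leq\frac1\ell,\qquad
\mathbb E|\mathcal L_j|=Np_j\leq t^{O(1)}.\tag{A4}
$$

Add an observed child $V_j$ of the nodes $X_e$ with $e\ni j$. It puts $\mathcal L_j$ in a uniformly random order and outputs the $B_j$-components of $g(x)$ for the successive elements $x$. The groups of the theorem are the singletons $\{V_j\}$, so the model respects $\Delta$.

The target $Y$ is a child of all the $X_e$. It selects $x^*$ uniformly from the intersection of the lists, or from all strings if the intersection is empty. It then outputs the $Y'$-component of $g(x^*)$.

Let $\Sigma$ record the lengths of the ordered lists and all equalities among their entries and $x^*$. Let $R$ be the number of distinct strings involved. By permutation symmetry, given $\Sigma$, these strings are a uniform sample without replacement. Replace their $g$-values by independent samples from $P^{\otimes t}$. This changes the joint distribution by at most

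$$
2^{-\ell}\,\mathbb ER^2+2^{-t}\,\mathbb ER=O(1/t)
$$

in total variation, because the list sizes are binomial with polynomially bounded means.

A change of $\varepsilon$ in total variation changes $H(Y|V_J)$ by $O(\varepsilon\log d+1)$, where $d$ is the alphabet size of $Y$, whatever the alphabet of $V_J$ [19]. Here this is $O(1)$, so we may work with the modified distribution.

In that distribution, the sample $(Y,\mathbf B)$ assigned to $x^*$ has law $P^{\otimes t}$. It is independent of $\Sigma$ and of all the other samples. Since $V_J$ is a function of $\mathbf B_J$ and those independent variables,

$$
H(Y|V_J)\geq tH(Y'|B_J).
$$

For the reverse bound, let $T$ record the position of $x^*$ in each list, with $T=0$ if the intersection is empty. It is a function of $\Sigma$. Its coordinates are non-negative integers with polynomially bounded means, so $H(T)=O(\log t)$. When $T\neq0$, the pair $(V_J,T)$ determines $\mathbf B_J$. Therefore

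$$
H(Y|V_J)\leq H(T)+H(Y|V_J,T)\leq O(\log t)+tH(Y'|B_J)+\Pr(T=0)\,t\log|\mathcal S|.
$$

The last term is $O(1)$ by Equation (A4). □

**Proof of Proposition 3.** Dilate the model to a unitary circuit. Each node $v$ has a private register, initially in a pure state $|0\rangle_v$, and applies a unitary to that register and its incoming systems. An observed node writes its outcome into a record that is not used again, and sends separate copies to its children. Let $|0\rangle=\bigotimes_v|0\rangle_v$.

Assume without loss of generality that each $h_i$ has mean zero. Let $\hat h_i$ be the corresponding observable on the records, conjugated back through the whole circuit. The nodes of $an(\mathbf A_i)$ can be executed first, and the other nodes do not touch their records. Thus $\hat h_i$ acts only on the private registers of $an(\mathbf A_i)$.

For a set of nodes $S$, let $\Pi_S$ project onto $|0\rangle_v$ for $v\notin S$ and onto its orthogonal complement for $v\in S$. These projectors are mutually orthogonal and sum to the identity. The vector $\Pi_S\hat h_i|0\rangle$ vanishes unless $\varnothing\neq S\subseteq an(\mathbf A_i)$. For a fixed $S$, the indices of the nonzero vectors form a member of $\Delta$ and have total weight at most one. By the Cauchy–Schwarz inequality,

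$$
\Big\|\sum_iw_i\Pi_S\hat h_i|0\rangle\Big\|^2\leq\sum_iw_i\big\|\Pi_S\hat h_i|0\rangle\big\|^2.
$$

Summing over $S$ proves Equation (8).

Next, let $f(\mathbf A_{[n]})$ have mean zero. Put $h_i=\mathbb E[f|\mathbf A_i]$ and $s=\sum_iw_i\mathbb Eh_i^2$. Equation (8) gives

$$
s=\mathbb E\Big[f\sum_iw_ih_i\Big]\leq\sqrt{s\,\mathbb Ef^2},
$$

so $s\leq\mathbb Ef^2$. Taking $f(a)=P(y|a)/P(y)-1$ and averaging over $y$ proves Equation (9).

Finally, let $N_x=\sum_i\mathbb 1[K_i=x]$. Equation (8) with $w_i=1/k$ gives

$$
n^2P(K_1=\cdots=K_n=x)\leq\mathbb EN_x^2\leq kn\,2^{-\ell}+n^24^{-\ell}.
$$

Summing over $x$ proves the bound on $\alpha_Q$. □
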